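# Sharp Rates and Limits for Spline Regularization in Distributional Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Summary

Inge et al. (2026) replace the projection in categorical distributional reinforcement learning by an operator $\Psi_k$ built from cardinal B-splines (CBS) of order $2k$. Their main theorem states that $\Psi_k\mathcal T^\pi$ is a $\sqrt\gamma$-contraction in the Cramér distance. This rate does not depend on $k$, and the theorem does not describe the limit. We show that, as long as no mass is clipped at the ends of the grid, $k$ governs both. The contraction factor improves to $\gamma^{2k-1}$ in a metric that compares distributions with equal lower moments. For $k\ge2$, the limit is an explicit smoothing of the true return distribution, up to $O((1-\gamma)^{k-1})$ in total variation. Both exponents are optimal.

## Contribution(s)

1. For $k\ge2$ and every grid, we find the best Cramér contraction factor of $\Psi_k\mathcal T^\pi$ valid for all MDPs. It is smaller than $\sqrt\gamma$. Without clipping, we prove contraction with factor $\gamma^j$ in the Zolotarev metric of each order $j\le2k-1$. We deduce $n$-step Cramér and total variation bounds that are sharp up to constants depending only on $k$ (Theorem 1).

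   **Context:** The factor $\sqrt\gamma$ is due to Rowland et al. (2018) for $k=1$ and to Inge et al. (2026) for all $k$. The rate $\gamma^{jn}$ requires an initialization whose first $j-1$ moments are those of the limit. We show how to compute one from the model.

2. For $k\ge2$ and without clipping, we prove that the fixed point is within $43\sqrt k\,\min\{4(1-\gamma),0.92\}^{k-1}$ in total variation of the true return distribution, convolved with an explicit kernel and sampled on the grid (Theorem 2). If the returns stay inside the grid, clipping adds a term with Gaussian decay in their distance to its ends.

   **Context:** The kernel depends only on $k$, $\gamma$ and the grid spacing. No density or smoothness of the returns is assumed. For fixed $k$ and $\gamma\to1$, no prediction based on the return distribution attains a better order. For the standard projection, the worst-case error of such a prediction does not tend to zero.

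3. We prove that policy evaluation converges under every convergent annealing schedule, on every grid.

   **Context:** Inge et al. (2026) leave open the schedules that never reach their limit, which include their exponential schedule.

## Abstract

We sharpen the convergence theorem for categorical policy evaluation with B-spline smoothing of order $2k\ge4$, in finite MDPs with integrable rewards. On every grid, the optimal Cramér contraction factor is strictly below $\sqrt\gamma$. When no mass is clipped at the boundary, the iteration contracts with factor $\gamma^{2k-1}$ in the Zolotarev metric of order $2k-1$. A moment-matched initialization then gives Cramér and total variation errors $O(\gamma^{(2k-1)n})$. In the same setting, the fixed point equals an explicit kernel smoothing of the true return distribution up to $O_k((1-\gamma)^{k-1})$ in total variation. Matching lower bounds show that both exponents are optimal.

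## 1 Introduction

Distributional reinforcement learning estimates the law of the discounted return (Bellemare et al., 2017; 2023). Categorical methods store this law on an evenly spaced grid. A Bellman update moves mass off the grid, and the standard projection sends it back to the two nearest atoms.

Inge et al. (2026) regularize this step by spreading mass over $2k$ atoms with B-spline weights. They prove that the resulting iteration converges to a unique fixed point $\eta_k$, with Cramér error at most $\gamma^{n/2}$ times the initial error. The standard projection has exactly the same guarantee. It is therefore natural to ask what a higher order changes, both in the speed of convergence and in the distribution that is learned.

**Our Contribution** Two mechanisms answer this question when the boundary is inactive. First, $\Psi_k$ acts as a doubly stochastic kernel on each of the first $2k-1$ iterated integrals of a difference of distributions. This gives a hierarchy of contractions, of which the Cramér contraction is a first-order case. Second, the error caused by sampling on the grid factors into $2k$ convolutions, each of size $O(\sqrt{1-\gamma})$. Smoothing after every update is therefore almost the same as smoothing the true return once, and for $k\ge2$ the error bound improves as the horizon grows.

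**Related Work** Rowland et al. (2018) prove the $\sqrt\gamma$-contraction for the standard projection. For returns inside a grid of spacing $\Delta$, they also bound the squared Cramér distance from the fixed point to the true return by $\Delta/(1-\gamma)$. The same contraction underlies later statistical analyses (Rowland et al., 2024; Kaya & Hashemi, 2026). The analogous $\gamma$-contraction in the 1-Wasserstein distance is standard, and we do not claim the first-order case of Proposition 1 as new.

For the unprojected operator, contraction in Zolotarev's (1976) metrics is an instance of the contraction method (Rachev & Rüschendorf, 1995; see also Bellemare et al., 2023, Theorem 4.25). Cai et al. (2026) treat weighted Fourier metrics, and Zhang et al. (2023) treat total variation under regularity assumptions. Our concern is whether the grid step preserves higher-order contraction. Return moments satisfy closed Bellman equations (Sobel, 1982). Bringas Miranda et al. (2026) use them as a representation, whereas we use them only to initialize.

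Probabilistically, $\Psi_k$ is rounding with nonsubtractive dither. The Fourier formula (4) below, and its consequence that low moments behave as under independent additive noise, are classical in that theory (Gray & Stockham, 1993; Wannamaker et al., 2000). Theorem 2 controls the whole law after infinitely many roundings. Our proofs also use the differentiation rule for spline series (de Boor, 1978), a variant of Birnbaum's (1948) peakedness comparison, and Ball's (1986) cube slicing theorem.

**Organization of the Paper** Section 2 fixes the metrics and operators. Section 3 proves the contraction results, identifies the fixed point and treats annealing. Section 4 gives two worked examples, and Section 5 discusses limitations.

## 2 Background and Preliminaries

Fix a finite Markov decision process (MDP), a policy and a discount $\gamma\in(0,1)$. Put $\varepsilon=1-\gamma$. Let $\mathcal S$ be the set of state-action pairs, and let $\mathbb E_s$ denote expectation over the trajectory $(S_t,R_t)_{t\ge0}$ with $S_0=s$. Rewards are integrable and may depend on the next state.

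Let $\mathscr P$ be the set of probability measures on $\mathbb R$ with finite mean. Write $b_r\nu$ for the image of $\nu$ under $z\mapsto r+\gamma z$. The Bellman operator $\mathcal T=\mathcal T^\pi$ on $\mathscr P^{\mathcal S}$ is
$$(\mathcal T\eta)(s)=\mathbb E_s[b_{R_0}\eta(S_1)].$$
Its fixed point $\eta^\pi$ is the return distribution function. Except in these superscripts, $\pi$ is the usual constant.

An affine change of the return axis turns $\mathcal T$ into the Bellman operator of affinely transformed rewards. We therefore take the grid to be $\{1,\dots,m\}$, with $m\ge2$, and measure all lengths in units of the grid spacing. Operators on measures are extended linearly to finite signed measures. We write $D$ for the distributional derivative and $\hat\nu(\omega)=\int e^{\mathrm i\omega z}\nu(dz)$.

**Definition 1** (Higher-order distances). Let $\sigma$ be a finite signed measure, $j\ge1$ and $1\le p\le\infty$. If $\sigma=D^jg$ for some $g\in L^1$, which is then unique, put $\ell_{j,p}(\sigma)=\|g\|_p$. Otherwise put $\ell_{j,p}(\sigma)=\infty$. Define
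$$\zeta_j=\ell_{j,1},\qquad \ell_2=\ell_{1,2},\qquad \zeta_0(\sigma)=|\sigma|(\mathbb R),\qquad d_{\rm TV}=\zeta_0/2 .$$
The distance between two measures is the value at their difference. A bar denotes the maximum over $s\in\mathcal S$.

Thus $\ell_2$ is the Cramér distance, $\zeta_1$ is the 1-Wasserstein distance and $\zeta_j$ is the Zolotarev metric of order $j$. The value $\zeta_j(\sigma)$ is finite if $\sigma$ has a finite absolute moment of order $j$ and annihilates polynomials of degree less than $j$. For $\sigma$ with total mass zero and finite first moment, we use the elementary bounds
$$\ell_2^2\le\zeta_1\,d_{\rm TV},\qquad \zeta_1(\sigma)\le\int|z-c|\,|\sigma|(dz)\quad(c\in\mathbb R),\qquad d_{\rm TV}\le\zeta_1\ \text{ for $\sigma$ supported on }\mathbb Z. \tag{1}$$

### 2.1 Cardinal B-Splines

Let $U,U_0,U_1,\dots$ be independent and uniform on $[-\frac12,\frac12]$. The centered CBS $B_d$ is the density of $U_1+\dots+U_d$, and $B_0=\delta_0$. For $d\ge1$, the integer translates of $B_d$ sum to one. With $\beta_j=(\delta_{-1/2}-\delta_{1/2})^{*j}$, a measure on $\mathbb Z+j/2$, we have
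$$D^jB_d=\beta_j*B_{d-j},\qquad \zeta_0(\beta_j)=2^j\qquad(0\le j\le d). \tag{2}$$

**Definition 2** (CBS smoothing operators). For $k\ge1$, put
$$\Phi_k\nu=\sum_{i\in\mathbb Z}(B_{2k}*\nu)(i)\,\delta_i . \tag{3}$$
The operator of Inge et al. (2026) is obtained by clipping: $\Psi_k\nu$ is the image of $\Phi_k\nu$ under $z\mapsto\min\{m,\max\{1,z\}\}$. The standard projection is $\Psi_1$.

Since $\hat B_{2k}(\omega)=(2\sin(\omega/2)/\omega)^{2k}$, Poisson summation gives, for $|\omega|\le1$,
$$\widehat{\Phi_k\nu}(\omega)=\hat B_{2k}(\omega)\Big[\hat\nu(\omega)+\omega^{2k}\sum_{l\ne0}\frac{\hat\nu(\omega+2\pi l)}{(\omega+2\pi l)^{2k}}\Big]. \tag{4}$$

**Definition 3** (Absence of clipping). The grid is *wide* if $R_0+\gamma[1,m]\subseteq[k,m-k+1]$ almost surely from every $s$. The *unclipped setting* is either of the following:

- $\mathcal G=\Phi_k\mathcal T$, acting on $\mathscr P^{\mathcal S}$;
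- $\mathcal G=\Psi_k\mathcal T$ on a wide grid, acting on return functions supported in $[1,m]$.

The interval $[k,m-k+1]$ is the interior band on which Inge et al. prove mean preservation. For measures supported there, $\Psi_k=\Phi_k$. The second case is therefore a restriction of the first.

We also need the following result.

**Lemma 1** (Ball, 1986). *For real $a_1,\dots,a_N$, not all zero, the density of $\sum_i a_iU_i$ is at most $(2/\sum_i a_i^2)^{1/2}$.*

## 3 Rates and Limits of the CBS Smoothing Operators

We first describe how one update acts on iterated integrals. We then estimate $n$ updates, identify the limit, and pass to real smoothing parameters.

### 3.1 Contraction in Higher-Order Metrics

For $g\in L^1$ and $1\le j\le 2k-1$, define
$$L_rg(z)=\frac1\gamma\, g\Big(\frac{z-r}\gamma\Big),\qquad K_jg=\sum_{a\in\mathbb Z+j/2}(B_{2k-j}*g)(a)\,B_j(\cdot-a).$$

**Lemma 2.** *Let $1\le j\le2k-1$, and let $\sigma=D^jg$ be a finite signed measure with $g\in L^1$. Then*
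$$b_r\sigma=\gamma^jD^jL_rg,\qquad \Phi_k\sigma=D^jK_jg .$$
*If $j=1$, then also $\Psi_k\sigma=D(\mathbf 1_{[1,m)}K_1g)$. Moreover, $\|K_jg\|_p\le\|g\|_p$ for $1\le p\le\infty$, and $\zeta_i(\Phi_k\sigma)\le2^{j-i}\zeta_j(\sigma)$ for $0\le i\le j$.*

*Proof.* The first identity is a change of variables. Put $c=\sum_{a\in\mathbb Z+j/2}(B_{2k-j}*g)(a)\delta_a$. Then $K_jg=B_j*c$, and the partition of unity gives $\zeta_0(c)\le\|g\|_1$. By (2), the continuous functions $B_{2k}*\sigma$ and $\beta_j*B_{2k-j}*g$ coincide. Evaluating them at the integers gives
$$\Phi_k\sigma=\beta_j*c=D^i(\beta_{j-i}*B_i*c),\qquad 0\le i\le j.$$
This proves the second identity and the bound on $\zeta_i$.

Clipping leaves a difference of distribution functions unchanged on $[1,m)$ and sets it to zero elsewhere. This proves the formula for $\Psi_k\sigma$.

Finally, the kernel $\sum_aB_j(z-a)B_{2k-j}(a-y)$ of $K_j$ is nonnegative and integrates to one in each variable. Jensen's inequality gives the $L^p$ bound. ∎

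If $\sigma(s)=D^jg_s$ for every $s$, induction and the Markov property now give
$$\big((\Phi_k\mathcal T)^n\sigma\big)(s)=\gamma^{jn}D^j\,\mathbb E_s\big[K_jL_{R_0}\cdots K_jL_{R_{n-1}}\,g_{S_n}\big]. \tag{5}$$
For $j=1$, the same formula holds for $\Psi_k\mathcal T$, with $K_1$ replaced by $\mathbf 1_{[1,m)}K_1$.

**Proposition 1.** *Let $k\ge1$, $1\le j\le2k-1$ and $1\le p\le\infty$. In the unclipped setting,*
$$\bar\ell_{j,p}(\mathcal G\eta,\mathcal G\eta')\le\gamma^{\,j-1+1/p}\,\bar\ell_{j,p}(\eta,\eta').$$
*For $j=1$, this also holds for $\mathcal G=\Psi_k\mathcal T$ on every grid.*

*Proof.* Apply Minkowski's inequality to (5) with $n=1$. Then use Lemma 2 and $\|L_rg\|_p=\gamma^{1/p-1}\|g\|_p$. ∎

The contraction of Inge et al. is the case $j=1$, $p=2$. Since $(\mathscr P,\zeta_1)$ is complete, the case $j=p=1$ gives unique fixed points $\eta_k$ of $\Psi_k\mathcal T$ and $\eta_k^*$ of $\Phi_k\mathcal T$. On a wide grid they coincide.

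Already in the Cramér distance, the factor $\sqrt\gamma$ can be lowered.

**Proposition 2.** *Let $k\ge2$, and let $\lambda$ be the largest eigenvalue of the matrix $(B_{4k-2}(a-b))_{1\le a,b\le m-1}$. The smallest $\bar\ell_2$-Lipschitz constant of $\Psi_k\mathcal T$ on $\mathscr P^{\mathcal S}$ that is valid for all MDPs is $\sqrt{\gamma\lambda}$, and*
$$\lambda\le\frac{2+\cos(\pi/m)}3<1 .$$
*This remains true for $\gamma=1$.*

*Proof.* The function $\mathbf 1_{[1,m)}K_1g$ is constant on $m-1$ unit cells. Its values are the inner products of $g$ with $m-1$ consecutive translates of $B_{2k-1}$. Their Gram matrix is the stated one, so $\mathbf 1_{[1,m)}K_1$ has norm $\sqrt\lambda$ on $L^2$. The upper bound follows from (5).

The norm is attained at a linear combination $f$ of these translates. Take one state with reward zero and $g=L_0^{-1}f$. This function is Lipschitz with compact support, so $Dg$ is a multiple of a difference of probability measures. That pair attains $\sqrt{\gamma\lambda}$.

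By Young's inequality, $\|\sum_a c_aB_{2k-1}(\cdot-a)\|_2\le\|\sum_a c_aB_2(\cdot-a)\|_2$. The Gram matrix of the translates of $B_2$ is tridiagonal with entries $\frac16,\frac23,\frac16$. Its largest eigenvalue is $(2+\cos(\pi/m))/3$. No step used $\gamma<1$. ∎

The next result shows that the range of Zolotarev orders in Proposition 1 is maximal, and that its top order characterizes the B-spline.

**Proposition 3.** *Let $W\ge0$ be continuous, vanish outside $[-k,k]$ and have integer translates summing to one. Define $\Phi_W$ by (3) with $W$ in place of $B_{2k}$. If $\Phi_W$ is non-expansive in $\zeta_j$ for some $j\ge2k-1$, then $j=2k-1$ and $W=B_{2k}$.*

*Proof.* For smooth $f$, put $Pf(z)=\sum_if(i)W(i-z)$. The $j$th forward difference with step $h$ at a point $z$ is integration against a signed measure $\sigma$. This measure is a multiple of a difference of probability measures, and $\zeta_j(\sigma)=h^j$. Hence $\Phi_W\sigma=D^jg$ with $\|g\|_1\le h^j$, and $g$ has compact support because $\Phi_W\sigma$ does. It follows that $|\int Pf\,d\sigma|\le h^j\|f^{(j)}\|_\infty$. Letting $h\to0$ gives
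$$\|D^jPf\|_\infty\le\|f^{(j)}\|_\infty .$$
Choosing $f$ to be a bump at one integer shows that $W\in C^{j-1}$. The inequality also shows that $P$ preserves the polynomials of degree less than $j$.

Now take $f(z)=z^j$ and $u=f-Pf$. Then $D^ju\ge0$. Since $P$ commutes with integer shifts, $u(\cdot+1)-u$ is a polynomial of degree less than $j$. Thus $D^ju$ is 1-periodic. Its mean is zero because $u(z)=O(1+|z|^{j-1})$. Hence $D^ju=0$, and $P$ preserves the polynomials of degree at most $j$.

Between two consecutive integers, only $2k$ of the functions $W(i-z)$ can be nonzero. The images of $1,z,\dots,z^{2k-1}$ under $P$ determine them through an invertible Vandermonde system. So $W$ is a $C^{j-1}$ spline of degree at most $j$ with integer knots, and $D^{j+1}W=\sum_{i=-k}^kc_i\delta_i$. This nonzero measure on $2k+1$ points annihilates the polynomials of degree at most $j$. That forces $j=2k-1$ and makes the measure a multiple of $\beta_{2k}$. By (2) and normalization, $W=B_{2k}$. ∎

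### 3.2 Sharp Convergence in Policy Evaluation

To pass from $\zeta_j$ to the Cramér and total variation distances, we measure how much $n$ updates flatten a function. Put
$$h_n=\sum_{t=0}^{n-1}\gamma^{2t},\qquad \tau_n=\sqrt{(k-1)h_n}.$$

**Lemma 3.** *Let $k\ge2$, $1\le j\le2k-1$ and $n\ge1$. Let $A=K_jL_{r_0}\cdots K_jL_{r_{n-1}}$ for real $r_0,\dots,r_{n-1}$, where any $K_j$ may be replaced by $\mathbf 1_{[1,m)}K_j$. Then $\zeta_0(DAg)\le2\|g\|_1/\tau_n$ for all $g\in L^1$.*

*Proof.* Step functions are dense in $L^1$, the operator $A$ is continuous on $L^1$, and total variation is lower semicontinuous. By the triangle inequality it suffices to treat the uniform density $g$ on an interval, say of length $a$.

Let $Hf=B_1*f$, and let $M$ average a function over the unit cells centered at $\mathbb Z+j/2$. Both operators are self-adjoint, and
$$K_j=H^{j-1}MH^{2k-j-1}. \tag{6}$$

*(Unimodality.)* Call a nonnegative function unimodal if it is nondecreasing and then nonincreasing. Suppose $f$ is unimodal with mode $z_0$. Then $(Hf)'(z)=f(z+\frac12)-f(z-\frac12)$ is nonnegative for $z<z_0-\frac12$, nonpositive for $z>z_0+\frac12$ and nonincreasing in between. So $Hf$ is unimodal. So is $Mf$, whose values are consecutive samples of $Hf$. The map $L_r$ and restriction to an interval also preserve unimodality. Thus $Ag$ is unimodal, and $\zeta_0(DAg)=2\|Ag\|_\infty$.

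*(Height.)* Let $X$ be a nonzero linear combination of independent copies of $U$, and put $F_X(x)=\mathbb P(|X|\le x/2)$. By the previous step, $X$ has an even unimodal density. Hence $F_X$ is concave on $[0,\infty)$. For $f\ge0$, write $f\preceq X$ if $\int_Jf\le F_X(|J|)$ for every bounded interval $J$. Initially $g\preceq aU$.

Suppose $f\preceq X$. Clearly $L_rf\preceq\gamma X$ and $\mathbf 1_{[1,m)}f\preceq X$. If $u$ is unimodal with compact support and values in $[0,1]$, its superlevel sets are intervals, so
$$\int fu\le\int_0^1F_X\big(|\{u>t\}|\big)\,dt .$$
For $u=M\mathbf 1_J$, we have $\int u=|J|$, and Jensen's inequality bounds the right side by $F_X(|J|)$. Therefore $Mf\preceq X$.

For $u=H\mathbf 1_J$, the right side does not depend on the position of $J$. Centering $J$ at zero centers all the superlevel sets. The right side then equals $\mathbb E\,u(X)=F_{X+U}(|J|)$, with $U$ independent of $X$. Therefore $Hf\preceq X+U$.

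By (6), each $K_j$ adds $2k-2$ independent uniform variables. Those from the factor $K_jL_{r_t}$ are later scaled by $\gamma^t$. So $Ag\preceq X$ for an $X$ whose squared coefficients sum to at least $(2k-2)h_n$. Lemma 1 gives $\|Ag\|_\infty\le1/\tau_n$. ∎

We can now state the strengthened convergence theorem. Taking $\eta'$ to be the fixed point turns its bounds into error bounds.

**Theorem 1.** *Let $k\ge2$, $n\ge1$ and $\sigma_n=\mathcal G^n\eta-\mathcal G^n\eta'$.*

*(i) For $\mathcal G=\Psi_k\mathcal T$ on any grid, for $\mathcal G=\Phi_k\mathcal T$, and for all $\eta,\eta'\in\mathscr P^{\mathcal S}$,*
$$\bar\ell_2(\sigma_n)\le\frac{\gamma^n}{\sqrt{\tau_n}}\,\bar\zeta_1(\eta,\eta'),\qquad \bar d_{\rm TV}(\sigma_n)\le\frac{\gamma^n}{\tau_n}\,\bar\zeta_1(\eta,\eta').$$

*(ii) In the unclipped setting, for $1\le j\le2k-1$, we have $\bar\zeta_j(\sigma_n)\le\gamma^{jn}\bar\zeta_j(\eta,\eta')$ and*
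$$\bar\ell_2(\sigma_n)\le C_k\frac{\gamma^{jn}}{\tau_n^{\,j-1/2}}\,\bar\zeta_j(\eta,\eta'),\qquad \bar d_{\rm TV}(\sigma_n)\le C_k\frac{\gamma^{jn}}{\tau_n^{\,j}}\,\bar\zeta_j(\eta,\eta').$$

*(iii) In the unclipped setting, let the MDP have one state-action pair and a constant reward. For each $1\le j\le2k-1$, there is a pair with $0<\zeta_j(\eta,\eta')<\infty$ such that, for all $n\ge1$, the first bound in (ii) is an equality and the other two hold in reverse with $c_k>0$ in place of $C_k$.*

*The constants $C_k$ and $c_k$ depend only on $k$.*

*Proof.* Formula (5) and Lemma 3 give
$$\bar\zeta_{j-1}(\mathcal G^n\sigma)\le\frac{2\gamma^{jn}}{\tau_n}\,\bar\zeta_j(\sigma). \tag{7}$$
For $j\ge2$, this uses that $DK_jg$ is an $L^1$ function, by (2). The bound holds for $1\le j\le2k-1$ in the unclipped setting, and for $j=1$ on every grid.

*(i)* The total variation bound is (7) with $j=1$. The Cramér bound follows from it, Proposition 1 and (1).

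*(ii)* The first bound is Proposition 1. By (1), the other two follow if we show
$$\bar\zeta_i(\sigma_n)\le C_k\gamma^{jn}\tau_n^{\,i-j}\,\bar\zeta_j(\eta,\eta'),\qquad i\in\{0,1\}. \tag{8}$$
The last assertion of Lemma 2, applied at the final update, gives $\bar\zeta_i(\sigma_n)\le2^j\gamma^{jn}\bar\zeta_j(\eta,\eta')$. This proves (8) when $h_n<2k$.

Otherwise put $b=\lfloor h_n/j\rfloor\ge1$. Since $h_n\le\min\{n,1/\varepsilon\}$, we have $jb\le n$, $\gamma\ge\frac12$ and $\gamma^{jb}\ge\gamma^{1/\varepsilon}\ge\frac14$. Consequently $h_b\ge b/16\ge h_n/(32j)$.

Apply Proposition 1 to the first $n-(j-i)b$ updates. Then apply (7) to $j-i$ blocks of $b$ updates, at the orders $j,j-1,\dots,i+1$. The resulting factor is at most
$$\gamma^{j(n-jb)}(2/\tau_b)^{j-i}\le4^j\gamma^{jn}\big(2\sqrt{32j}/\tau_n\big)^{j-i},$$
which proves (8).

*(iii)* Let $r$ be the reward and $a=1+j/2$. Let $\eta,\eta'$ be the positive and negative parts of $2^{1-j}D^jB_j(\cdot-a)$. They are probability measures on $\{1,\dots,j+1\}$. This set lies in any wide grid, because such a grid has $m\ge2k$. By (5),
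$$\sigma_n=2^{1-j}\gamma^{jn}D^ju_n,\qquad u_n=(K_jL_r)^nB_j(\cdot-a).$$
Since $u_n$ is a probability density, $\zeta_j(\sigma_n)=\gamma^{jn}\zeta_j(\eta,\eta')$.

We next bound the variance of $u_n$. Take independent variables $\xi_t\sim B_j$ and $\xi_t'\sim B_{2k-j-1}$. Let $V_0=a$, and let $V_{t+1}$ be the point of $\mathbb Z+j/2$ nearest to $r+\gamma(V_t+\xi_t)+\xi_t'$. By (6), $u_n$ is the density of $V_n+\xi_n$. The increments $d_t=V_{t+1}-r-\gamma V_t$ satisfy $|d_t|\le k$.

The rounding error is a 1-periodic function with mean zero, bounded by $\frac12$. Its average over an interval of length $\gamma$ is therefore at most $\min\{\frac12,\frac\varepsilon{2\gamma}\}\le\varepsilon$ in absolute value. The variable $\gamma\xi_t$ has an independent summand that is uniform on such an interval. Hence $|\mathbb E[d_t\mid V_0,\dots,V_t]|\le\varepsilon$.

Up to a constant, $V_n=\sum_{t<n}\gamma^{n-1-t}d_t$. This is a sum of martingale differences with total variance at most $k^2h_n$, plus a term bounded by one. So the standard deviation of $u_n$ is at most $k\sqrt{h_n}+1+k\le3k\sqrt{h_n}$.

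It follows that $|\hat u_n(\omega)|\ge\frac12$ for $|\omega|\le\omega_n:=1/(3k\sqrt{h_n})$. On this interval, $|\hat\sigma_n(\omega)|\ge2^{-j}\gamma^{jn}|\omega|^j$. The two lower bounds now follow from
$$\zeta_0(\sigma_n)\ge|\hat\sigma_n(\omega_n)|,\qquad \ell_2(\sigma_n)^2=\frac1{2\pi}\int\frac{|\hat\sigma_n(\omega)|^2}{\omega^2}\,d\omega .\qquad∎$$

### 3.3 Moment Preservation and the Fixed Point

If each application of $\Phi_k$ simply added independent noise with density $B_{2k}$, the accumulated noise would have the following law.

**Definition 4** (Limit kernel). Let $\psi$ be the density of $\sum_{t\ge0}\gamma^tU_t$. Put
$$\kappa=\psi^{*2k},\qquad \Lambda\nu=\sum_{i\in\mathbb Z}(\kappa*\nu)(i)\,\delta_i .$$

The density $\psi$ is smooth, even, unimodal and compactly supported. Lemma 1 and the identity $\psi=B_1*L_0\psi$ give
$$\psi(0)\le\min\{1,2\sqrt\varepsilon\}. \tag{9}$$
Since $\kappa=B_{2k}*L_0\kappa$, we have $\Lambda\nu=\Phi_k(L_0\kappa*\nu)$. In particular, $\Lambda$ maps $\mathscr P$ into itself.

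We first show that the fastest rate in Theorem 1 can be reached without knowing $\eta_k$.

**Corollary 1.** *Let $k\ge2$ and let the grid be wide. Then $\eta_k(s)$ and $\kappa*\eta^\pi(s)$ have the same moments of orders up to $2k-1$. If $\eta(s)$ is the $k$-point Gauss quadrature measure for these moments, then $(\Psi_k\mathcal T)^n\eta$ converges to $\eta_k$ at the rate $O(\gamma^{(2k-1)n})$ in $\bar\ell_2$ and $\bar d_{\rm TV}$.*

*Proof.* Let $e(\omega)$ be the maximum over $s$ of the absolute difference between the two characteristic functions. The two Bellman equations, (4) and $\hat\kappa(\omega)=\hat B_{2k}(\omega)\hat\kappa(\gamma\omega)$ give $e(\omega)\le e(\gamma\omega)+O(\omega^{2k})$. Iterating gives $e(\omega)=O(\omega^{2k})$. All the measures have compact support, so the moments agree.

The measure $\eta_k(s)$ has at least $k$ atoms and is supported in $[1,m]$. Its Gauss quadrature is therefore a probability measure on $[1,m]$ with the same first $2k-1$ moments. Thus $\bar\zeta_{2k-1}(\eta,\eta_k)<\infty$, and Theorem 1(ii) applies. ∎

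The moments of $\eta^\pi$ are obtained from $2k-1$ linear systems of size $|\mathcal S|$ (Sobel, 1982). The size of this computation does not depend on $m$.

To go from moments to the whole distribution, we show that $\Phi_k\mathcal T\Lambda$ is close to $\Lambda\mathcal T$. Put
$$q=\min\{4(1-\gamma),\,0.92\}.$$

**Lemma 4.** *Let $k\ge2$, $\eta\in\mathscr P^{\mathcal S}$ and $e=\Phi_k\mathcal T\Lambda\eta-\Lambda\mathcal T\eta$. Then*
$$\bar\zeta_0(e)\le\frac{\pi^2}3\,q^k,\qquad \bar\zeta_1(e)\le\frac{2\pi^2}3\,k\,q^{k-1/2}.$$

*Proof.* Each $e(s)$ is a mixture of the zero-mass measures $\sigma=\Phi_kb_r\Lambda\delta_y-\Lambda\delta_c$, where $r,y\in\mathbb R$ and $c=r+\gamma y$. It suffices to bound these.

*(Factorization.)* With $F_i(z)=B_{2k}(i-r-\gamma z)\kappa(z-y)$, we have
$$\sigma(\{i\})=\sum_{z\in\mathbb Z}F_i(z)-\int F_i(z)\,dz=\sum_{l\ne0}\hat F_i(2\pi l).$$
Poisson summation applies because $F_i$ is $C^2$ with compact support. Put
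$$f=L_0\psi,\qquad u_l(x)=\int_{x-1/2}^{x+1/2}f(t)\,e^{2\pi\mathrm ilt/\gamma}\,dt .$$
We have $B_{2k}=B_1^{*2k}$ and $L_0\kappa=f^{*2k}$. Multiplication by an exponential distributes over convolution. The substitution $z=y+t/\gamma$ therefore gives
$$\sigma(\{i\})=\sum_{l\ne0}e^{2\pi\mathrm ily}\,u_l^{*2k}(i-c). \tag{10}$$

*(One factor.)* Let $J=[x-\frac12,x+\frac12]$, and choose $t_0\in J$ with $f(t_0)=\int_Jf$. The integral of $e^{2\pi\mathrm ilt/\gamma}$ over any interval has modulus at most $\gamma/(\pi|l|)$. Over $J$, its modulus is
$$a_l=\frac{\gamma|\sin(\pi l\varepsilon/\gamma)|}{\pi|l|}\le\min\Big\{\varepsilon,\frac1{\pi|l|}\Big\}\le\sqrt{\frac{\varepsilon}{\pi|l|}} .$$
Write $f(t)=f(t_0)+\int_{t_0}^tf'$ in the definition of $u_l$ and exchange the integrals. This yields
$$|u_l|\le B_1*\rho_l,\qquad \rho_l=a_lf+\frac\gamma{\pi|l|}|f'| .$$

Since $f$ is even and unimodal, $\int|f'|=2\psi(0)/\gamma$ and $\int|t|\,|f'(t)|\,dt=1$. By Cauchy–Schwarz, $\int|t|f(t)\,dt\le(12\varepsilon)^{-1/2}$. Using (9), we obtain
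$$\int\rho_l\le\min\Big\{\frac3{\pi|l|},\ \Big(\frac1{\sqrt\pi}+\frac4\pi\Big)\sqrt{\frac\varepsilon{|l|}}\Big\}\le\sqrt{\frac q{|l|}},$$
$$\int\big(|t|+\tfrac12\big)\rho_l(t)\,dt\le\frac1{\sqrt{12\pi|l|}}+\frac1{\pi|l|}+\frac3{2\pi|l|}\le\frac1{\sqrt{|l|}} .$$

*(Summation.)* By (10), $|\sigma(\{i\})|\le\sum_{l\ne0}(B_{2k}*\rho_l^{*2k})(i-c)$. The partition of unity gives
$$\zeta_0(\sigma)\le\sum_{l\ne0}\Big(\int\rho_l\Big)^{2k}\le q^k\sum_{l\ne0}|l|^{-k}.$$
Next use (1), the support $[-k,k]$ of $B_{2k}$, and the inequality $|t_1+\dots+t_{2k}|+k\le\sum_a(|t_a|+\frac12)$. They give
$$\zeta_1(\sigma)\le\sum_{l\ne0}\int(|t|+k)\,\rho_l^{*2k}(t)\,dt\le2k\,q^{k-1/2}\sum_{l\ne0}|l|^{-k}.$$
For $k\ge2$, we have $\sum_{l\ne0}|l|^{-k}\le\pi^2/3$. ∎

The effect of clipping is controlled by the tails of $\eta_k^*$.

**Lemma 5.** *Let $k\ge1$ and $v=(2k+1)/(12(1-\gamma^2))$. If the returns are bounded, then for all $s\in\mathcal S$ and $\theta\in\mathbb R$,*
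$$\int e^{\theta z}\,\eta_k^*(s)(dz)\le e^{v\theta^2/2}\int e^{\theta z}\,\eta^\pi(s)(dz).$$

*Proof.* We have $\Phi_k\nu=\Phi_1(B_{2k-2}*\nu)$. Each uniform summand multiplies the moment generating function by at most $e^{\theta^2/24}$. By Hoeffding's lemma, the unbiased rounding $\Phi_1$ multiplies it by at most $e^{\theta^2/8}$. Since $(2k+1)/12+\gamma^2v=v$, induction gives the stated inequality for every iterate $(\Phi_k\mathcal T)^n\eta^\pi$. These iterates converge weakly to $\eta_k^*$, and the inequality passes to the limit by lower semicontinuity. ∎

We can now identify the fixed point.

**Theorem 2.** *Let $k\ge2$.*

*(i) For every finite MDP with integrable rewards,*
$$\bar d_{\rm TV}(\eta_k^*,\Lambda\eta^\pi)\le43\sqrt k\,q^{k-1},\qquad \bar\zeta_1(\eta_k^*,\Lambda\eta^\pi)\le27\,k\,q^{k-3/2}.$$
*On a wide grid, these bounds hold for $\eta_k=\eta_k^*$.*

*(ii) On any grid, if every $\eta^\pi(s)$ is supported in $[1+w,m-w]$ for some $w\ge0$, then*
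$$\bar d_{\rm TV}(\eta_k,\eta_k^*)\le\bar\zeta_1(\eta_k,\eta_k^*)\le\frac{\sqrt{2\pi v}}{1-\gamma}\,e^{-w^2/(2v)}.$$

*Proof.* *(i)* Let $\mathcal G=\Phi_k\mathcal T$ and $e=\mathcal G\Lambda\eta^\pi-\Lambda\eta^\pi$. Lemma 4 applies because $\mathcal T\eta^\pi=\eta^\pi$. Telescoping gives
$$\eta_k^*-\Lambda\eta^\pi=\sum_{n\ge0}\mathcal G^ne .$$
The series converges in $\bar\zeta_1$, and hence in total variation by (1). Its $\bar\zeta_1$ norm is at most $\bar\zeta_1(e)/\varepsilon$. Since $q\le4\varepsilon$, this is at most $\frac{8\pi^2}3kq^{k-3/2}$, which proves the second bound.

For the first, monotonicity of the summand and $k-1\ge k/2$ give
$$\sum_{n\ge1}\frac{\gamma^n}{\tau_n}\le\sqrt{\frac{1-\gamma^2}{k-1}}\int_0^\infty\frac{\gamma^t\,dt}{\sqrt{1-\gamma^{2t}}}=\sqrt{\frac{1-\gamma^2}{k-1}}\;\frac{\pi}{2\log(1/\gamma)}\le\frac\pi{\sqrt{k\varepsilon}} .$$
Apply (7) with $j=1$ to the terms with $n\ge1$. Since $\sqrt{q/\varepsilon}\le2$ and $q\le0.92$, we get
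$$\bar d_{\rm TV}(\eta_k^*,\Lambda\eta^\pi)\le\frac{\pi^2}6q^k+\frac{4\pi^3}3\sqrt k\,q^{k-1}\le43\sqrt k\,q^{k-1}.$$

*(ii)* Let $Z_s\sim\eta_k^*(s)$. The measure $(\Psi_k\mathcal T\eta_k^*)(s)$ is the law of $Z_s$ clipped to $[1,m]$. Proposition 1 and the triangle inequality give
$$(1-\gamma)\,\bar\zeta_1(\eta_k,\eta_k^*)\le\max_s\mathbb E\,\mathrm{dist}(Z_s,[1,m]).$$
By Lemma 5 and Chernoff's bound, for $t\ge0$,
$$\mathbb P\big(\mathrm{dist}(Z_s,[1,m])>t\big)\le2e^{-(w+t)^2/(2v)}\le2e^{-w^2/(2v)}e^{-t^2/(2v)}.$$
Integrating over $t$ proves the bound on $\bar\zeta_1$, and (1) gives the bound on $\bar d_{\rm TV}$. ∎

For fixed $k$, a margin $w$ of order $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ atoms therefore suffices to keep the total variation error at $O(\varepsilon^{k-1})$. The next result shows that this order cannot be improved by replacing $\Lambda$ with any other map of the return distribution, linear or not.

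**Proposition 4.** *Fix $k\ge1$. For all $\gamma$ sufficiently close to one, there are two deterministic MDPs, each with a state of return exactly zero, whose fixed points $\eta_k^*$ at those states differ by at least $c_k(1-\gamma)^{k-1}$ in total variation. Here $c_k>0$ depends only on $k$.*

*Proof.* The first MDP, labeled $+$, has one state and reward zero. The second, labeled $-$, alternates between two states with rewards $-\gamma/2$ and $1/2$. Its returns are $0$ and $1/2$.

In either MDP, start from the state of return zero. Let $r_t$ be the reward at time $t$, and let $\mu_t$ be the value of $\eta_k^*$ at the state then visited. Put $\omega_t=\gamma^t\sqrt\varepsilon$. Since $\mu_t=\Phi_kb_{r_t}\mu_{t+1}$ and $\hat\mu_{t+1}$ is $2\pi$-periodic, (4) gives
$$\hat\mu_t(\omega_t)=e^{\mathrm ir_t\omega_t}\hat B_{2k}(\omega_t)\Big[\hat\mu_{t+1}(\omega_{t+1})+\omega_t^{2k}\sum_{l\ne0}\frac{e^{2\pi\mathrm ilr_t}\,\hat\mu_{t+1}(\omega_{t+1}-2\pi l\varepsilon)}{(\omega_t+2\pi l)^{2k}}\Big].$$

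Let $\varepsilon\to0$. All the following estimates are uniform in $t$. By Lemma 5, $\int|z|\,\mu_t(dz)=O(\varepsilon^{-1/2})$. For fixed $l$, the shift by $2\pi l\varepsilon$ therefore changes $\hat\mu_{t+1}$ by $o(1)$. Also $e^{2\pi\mathrm ilr_t}\to(\pm1)^l$. By dominated convergence, the bracket equals
$$(1+a_\pm\omega_t^{2k})\,\hat\mu_{t+1}(\omega_{t+1})+o(1)\,\omega_t^{2k},\qquad a_\pm=\sum_{l\ne0}\frac{(\pm1)^l}{(2\pi l)^{2k}} .$$

Put $x=\sum_t\omega_t^{2k}=\varepsilon^k/(1-\gamma^{2k})$. Then $x\le1$ and $x\sim\varepsilon^{k-1}/(2k)$. The partial products of the factors $1+a_\pm\omega_t^{2k}$ are uniformly bounded, and their full product is $e^{a_\pm x}+o(x)$. Iterate the recursion, using $\sum_tr_t\omega_t=0$ and $\hat\mu_t(\omega_t)\to1$ as $t\to\infty$. This gives
$$\hat\mu_0(\sqrt\varepsilon)=\hat\kappa(\sqrt\varepsilon)\,e^{a_\pm x}+o(x).$$

Since $\log\hat B_{2k}(\omega)=-k\omega^2/12+O(\omega^4)$, we have $\hat\kappa(\sqrt\varepsilon)\to e^{-k/24}$. Moreover $a_+>0>a_-$. The two characteristic functions thus differ at $\sqrt\varepsilon$ by at least $(a_+e^{-k/24}-o(1))x$. This difference is at most twice the total variation distance. ∎

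For $k=1$, the gap does not vanish as $\gamma\to1$. The fixed point of the standard projection thus depends substantially on how a given return is split into rewards. For $k\ge2$, Theorem 2 shows that this dependence disappears at long horizons.

### 3.4 The CBS $\alpha$-smoothing Operator and Annealing

For $\alpha=k+\vartheta$ with $k\ge1$ an integer and $0\le\vartheta<1$, Inge et al. define $\Psi_\alpha=(1-\vartheta)\Psi_k+\vartheta\Psi_{k+1}$. Since $\Psi_{k+1}\nu=\Psi_k(B_2*\nu)$, we have
$$\Psi_\alpha\mathcal T=\Psi_k\mathcal T',$$
where $\mathcal T'$ is the Bellman operator whose rewards carry independent noise of law $(1-\vartheta)\delta_0+\vartheta B_2$.

Hence $\Psi_\alpha\mathcal T$ is a $\gamma$-contraction in $\bar\zeta_1$, with a unique fixed point $\eta_\alpha$. For $\alpha\ge2$, the upper bounds of Theorems 1 and 2 hold with $k=\lfloor\alpha\rfloor$, provided that the hypotheses and $\eta^\pi$ refer to the perturbed rewards.

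Annealing now follows from the usual accumulation of one-step errors, as in Gerstenberg et al. (2024, Proposition 7).

**Corollary 2.** *On any grid, let $\alpha_t,\alpha_*\ge1$, $\eta^{(0)}\in\mathscr P^{\mathcal S}$ and $\eta^{(t+1)}=\Psi_{\alpha_t}\mathcal T\eta^{(t)}$. For $n\ge1$, the distance from $\eta^{(n)}$ to $\eta_{\alpha_*}$ in each of $\bar\zeta_1$, $\bar\ell_2$ and $\bar d_{\rm TV}$ is at most*
$$\gamma^n\,\bar\zeta_1(\eta^{(0)},\eta_{\alpha_*})+\frac13\sum_{t=0}^{n-1}\gamma^{n-1-t}|\alpha_t-\alpha_*| .$$
*In particular, $\eta^{(n)}\to\eta_{\alpha_*}$ whenever $\alpha_t\to\alpha_*$.*

*Proof.* By Lemma 2,
$$\zeta_1(\Psi_{k+1}\nu,\Psi_k\nu)\le\zeta_1(B_2*\nu,\nu)\le\int|z|B_2(z)\,dz=\tfrac13 .$$
So $\alpha\mapsto\Psi_\alpha\nu$ is $\frac13$-Lipschitz in $\zeta_1$. The errors $e_t=\bar\zeta_1(\eta^{(t)},\eta_{\alpha_*})$ therefore satisfy $e_{t+1}\le\gamma e_t+|\alpha_t-\alpha_*|/3$, which we iterate. By (1), both $d_{\rm TV}$ and $\ell_2$ are at most $\zeta_1$ for measures on the grid. ∎

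## 4 Numerical Examples

The first example is an exact calculation, and the second evaluates the bounds. Neither uses simulation.

### 4.1 An Exactly Solvable Case

Take $k=2$, $\gamma=\frac12$ and one state with reward zero. The grid $\{-2,\dots,2\}$ is a translate of a wide grid. On row vectors of probabilities, $\Psi_2\mathcal T$ acts by
$$\frac1{48}\begin{pmatrix}8&32&8&0&0\\1&23&23&1&0\\0&8&32&8&0\\0&1&23&23&1\\0&0&8&32&8\end{pmatrix}.$$
The fixed point is $(1,40,116,40,1)/198$. Its variance is $4/9$, which is the variance of $\kappa$, as Corollary 1 requires.

The errors with zero mass, mean and second moment are spanned by $(-1,2,0,-2,1)$ and $(1,-4,6,-4,1)$. These are eigenvectors with eigenvalues $1/8=\gamma^{2k-1}$ and $1/12$. The earlier guarantee is $\sqrt\gamma\approx0.71$.

### 4.2 A Long Horizon

Let $\gamma=0.99$. The rate $\gamma^{n/2}$ needs about 458 updates for each tenfold reduction of the error. The table gives the corresponding figures in the unclipped setting.

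| $k$ | Updates per tenfold reduction at rate $\gamma^{(2k-1)n}$ | Total variation bound of Theorem 2(i) |
|---|---|---|
| 3 | 46 | $1.2\times10^{-1}$ |
| 4 | 33 | $5.6\times10^{-3}$ |
| 6 | 21 | $1.1\times10^{-5}$ |

## 5 Discussion and Conclusion

In the absence of clipping, the spline order sets two exponents in policy evaluation. The iteration contracts with factor $\gamma^{2k-1}$ once lower moments are matched, and the true return distribution determines its limit up to order $(1-\gamma)^{k-1}$. The second fact describes the regularization concretely: for $k\ge2$ and long horizons, it amounts to one convolution with a known kernel of variance $k/(6(1-\gamma^2))$ in grid units.

The results have several restrictions. The higher rates require matched moments and no clipping, and a wide grid needs $(1-\gamma)(m-1)\ge2k-2$. The initial distance $\zeta_j$ can grow like $m^j$, so the faster rate may take effect only after a transient. Theorem 2 compares the fixed point with the smoothed return, so the bias caused by $\kappa$ itself remains. It also assumes that smoothing is applied at every state, including absorbing ones. Proposition 2, Theorem 1(i) and Corollary 2 hold on every grid and need no moment matching. All results concern exact policy evaluation; sampled updates, function approximation and control are not covered.
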